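# Which kernels let the closest pair certify a Gaussian process classifier? Krein's condition and the Newtonian threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maeshima and Otsuka bounded the success probability of an adversarial example (AE) against a Gaussian process (GP) classifier in terms of the closest pair of differently labelled training points. They assumed that the remaining data have little influence. This paper asks for which kernels the closest pair gives a bound with no such assumption, uniformly over datasets of every size. For radial kernels on $\mathbb R^D$, $D\ge2$, that are mixtures of Gaussians, two conditions decide the matter. The spectral density must have a finite logarithmic integral, and a power tail $|x|^{-a}$ must have $a>D-2$, the exponent of the Newtonian potential. When both hold, the worst dataset is as robust as a single training point, up to a bounded shift of the probit. When the integral diverges or $a<D-2$, the worst-case success probability is 1 for every class separation and every perturbation size. The endpoint $a=D-2$ is left open.

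**Keywords:** Gaussian processes · Adversarial examples · Kernel interpolation · Maximum principle

## 1 Introduction

### 1.1 Adversarial Examples and the Closest Pair

An AE is a small perturbation of a correctly labelled input that changes the output of a classifier. Maeshima & Otsuka [12] studied AEs for the classifier that fits a GP to labels $\pm1$ and returns the sign of a posterior sample. Their bound on the success probability uses only the kernel, the perturbation, and the closest pair with different labels.

That bound rests on an $\epsilon$-proximity assumption: the predictive mean must be within $\epsilon$ of the mean computed from the pair alone. They support the assumption experimentally for the Gaussian kernel, and leave other kernels and the size of $\epsilon$ open.

This suggests a question about the kernel itself. *For which kernels does the distance between the classes, with no other information about the data, imply any robustness at all?*

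### 1.2 Related Research

Cardelli, Kwiatkowska, Laurenti & Patane [4] and Blaas et al. [3] compute robustness bounds for a given trained GP, using all of its training data.

The closest results on the predictive mean come from approximation theory. Hangelbroek, Narcowich & Ward [7], building on energy estimates of Matveev, bounded the Lebesgue constants of integer-order Sobolev splines on quasi-uniform point sets. Bejancu [1] treated Matérn kernels on scaled lattices.

For the predictive variance, Vazquez & Bect [13] showed that distant data cannot drive it to zero if the spectral density has a polynomial lower bound. Yarotsky [14] showed that they can if the density decays exponentially. Karvonen & Oates [9] develop this contrast and also treat subexponential decay. The role of the logarithmic integral in prediction goes back to Krein [10], and no novelty is claimed for it here.

The present work differs in two respects. First, it controls the mean on arbitrary point sets, which may have clusters and holes of any size inside a class, and for kernels whose norm is not local. Second, it finds an obstruction that the variance does not reveal: a rough kernel also fails if its tail is too heavy. The exponent $D-2$ is familiar from the maximum principle for the singular Riesz kernels $|x|^{-a}$ [11]. The kernels considered here generally obey no exact maximum principle.

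### 1.3 Contributions

- Theorem 1 gives a closest-pair bound that is independent of the size and arrangement of the dataset. It is optimal up to an additive constant in the probit.
- Theorem 2 shows that each of two obstructions destroys every such bound. The first applies to the Gaussian kernel used in [12].
- Together they classify all Gaussian mixtures that are integrable or have a regularly varying tail of exponent $a>0$, $a\neq D-2$.

## 2 Theoretical Results

### 2.1 Problem Formulation and Assumptions

Let $D\ge2$ and
$$k(x)=\int_0^\infty e^{-t|x|^2}\,d\nu(t),$$
where $\nu$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem, these are the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension. With $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, the spectral density is
$$S(\omega)=\hat k(\omega)=\int_0^\infty(\pi/t)^{D/2}e^{-|\omega|^2/4t}\,d\nu(t)=:F(|\omega|^2).$$
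It is positive, integrable, smooth off the origin, and strictly decreasing in $|\omega|$. We also write $k(r)$ and $S(u)$ for the radial profiles, and set
$$d(r)=\sqrt{2-2k(r)}.$$

Let $Z$ be the centred GP with covariance $k$, and let $H$ be its reproducing kernel Hilbert space. A *dataset with margin $\delta$* is a nonempty finite set $X=\{x_i\}$ with labels $y_i=\pm1$ such that $|x_i-x_j|\ge\delta$ whenever $y_i\neq y_j$. One class may be empty.

Let $\mu$, $\sigma^2$ and $\Sigma$ be the mean, variance and covariance of $Z$ given $Z(x_i)=y_i$ for all $i$. Thus $\mu$ is the interpolant of least norm in $H$. The classifier of [12] assigns the label $-y_i$ to $x_*\notin X$ with probability $\Phi(-y_i\mu(x_*)/\sigma(x_*))$, where $\Phi$ is the standard normal distribution function. The best possible closest-pair bound is therefore
$$\Psi(r,\delta)=\sup\ \Phi\!\left(-\frac{y_i\,\mu(x_*)}{\sigma(x_*)}\right).$$
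The supremum is over all datasets with margin $\delta$, all $i$, and all $x_*\notin X$ with $|x_*-x_i|\le r$.

Say that $k$ has *tail exponent* $a>0$ if $k(\lambda r)/k(r)\to\lambda^{-a}$ as $r\to\infty$, for every $\lambda>0$. Both assumptions below concern only the kernel.

**Assumption K (Krein's condition).** $\displaystyle\int_1^\infty u^{-2}\log S(u)\,du>-\infty$.

**Assumption T (tail).** Either $k\in L^1(\mathbb R^D)$, or $k$ has tail exponent $a>D-2$.

We use Krein's theorem [5,10]: if a stationary process on $\mathbb R$ has spectral density $f$ with $\int(1+u^2)^{-1}\log f(u)\,du=-\infty$, then all its values lie in the closed span of its values on $(-\infty,0]$. We also use the standard facts of regular variation: Potter's bounds, Karamata's theorems and the monotone density theorem [2, §§1.5, 1.7]. Positive constants $c,C$ may change from line to line and never depend on the dataset.

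### 2.2 Maximum Success Probability over All Datasets

**Theorem 1.** *Suppose Assumptions K and T hold. For every $\delta>0$ there is $C=C(k,D,\delta)$ such that every dataset with margin $\delta$ satisfies*
$$|\mu(x)|\le C,\qquad |\mu(x)-\mu(x')|\le C\,d(|x-x'|)\qquad(x,x'\in\mathbb R^D).\tag{1}$$
*Consequently, for $r>0$ with $C\,d(r)\le1$,*
$$\Phi\!\left(-\frac1{d(r)}\right)\ \le\ \Psi(r,\delta)\ \le\ \Phi\!\left(C-\frac1{d(r)}\right).\tag{2}$$

*Proof sketch.* Assumption K makes $S$ regular at high frequencies and supplies compactly supported functions in $H$ (Lemma 2). Assumption T gives a maximum principle for local mean squares of the low-frequency part of $\mu$ (Lemma 3). The remaining part of the kernel almost commutes with a slowly varying weight (Lemma 4). We centre that weight where the local mean square is largest and test the interpolation conditions against it. The complete proof is in Appendix A. ∎

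### 2.3 Remarks on Theorem 1

- The lower bound in (2) comes from a dataset with one point. No dataset with margin $\delta$ is worse by more than a bounded shift of the probit. In particular,
$$\log\Psi(r,\delta)\sim-\frac1{4(1-k(r))}\qquad(r\to0).$$
- The usual argument bounds $\mu$ through $\|\mu\|_H$. That norm is unbounded here, since it is close to $\sqrt N$ for $N$ widely spaced points.
- The first inequality in (1) is a maximum principle, up to a constant, for kernel interpolation of separated labels on arbitrary point sets.

### 2.4 Kernels with No Closest-Pair Bound

**Theorem 2.** *We have $\Psi(r,\delta)=1$ for all $r,\delta>0$ in each of the following cases:*

1. *Assumption K fails.*
2. *$k$ has a tail exponent $a>0$ and $s^{D-2}k(s)\to\infty$ as $s\to\infty$. This includes every $a<D-2$.*

**Corollary 1.** *Let $k$ be integrable or have a tail exponent $a\ne D-2$. If Assumptions K and T hold, then $\Psi(r,\delta)\to0$ as $r\to0$, for every $\delta$. Otherwise $\Psi\equiv1$.*

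The proof of Theorem 2 exploits the fact that a point far from the data may be added with either label. Put $\lambda(x,x')=\Sigma(x,x')/\sigma^2(x)$, so that $|\lambda(x,x')|\le\sigma(x')/\sigma(x)$.

**Lemma 1.** *Suppose $\Psi(r,\delta)<1$. There is $B$ such that, for every dataset with margin $\delta$ and all $x,x'$ at distance at least $\delta$ from $X$ with $0<|x-x'|\le r$,*
$$|\mu(x')-\lambda(x,x')\mu(x)|\le B\,\sigma(x')/\sigma(x).$$

*Proof.* Choose $B_0\ge0$ with $\Psi(r,\delta)\le\Phi(B_0)$, and write $\lambda=\lambda(x,x')$. Add $x$ to the dataset with label $y$. The mean at $x'$ becomes $\mu(x')+\lambda(y-\mu(x))$, and the variance does not increase. Hence
$$y\big(\mu(x')-\lambda\mu(x)\big)+\lambda\ge-B_0\sigma(x')$$
for both $y=1$ and $y=-1$. Since $\sigma(x)\le1$, we may take $B=B_0+1$. ∎

*Proof of Theorem 2.* Suppose $\Psi(r,\delta)<1$ for some $r,\delta$. Constants in this proof may depend on $r$ and $\delta$.

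**Case 1.** Let $X$ lie on the first coordinate axis, with all labels $+1$. Let $q$ be a point of that axis at distance at least $\delta$ from $X$. Put $x=q+\frac r2e_2$ and $x'=q-\frac r2e_2$.

By reflection, $\mu(x)=\mu(x')$, $\sigma(x)=\sigma(x')$, and $Z(x)-Z(x')$ is independent of the data. Thus
$$\sigma^2(x)\,(1-\lambda(x,x'))=1-k(r).$$
The two factors are at most 1 and 2 respectively, so both are bounded below. Lemma 1 for $(x,x')$ now bounds $|\mu(x)|$. Lemma 1 for $(x,q)$ then gives
$$|\mu(q)|\le C\sigma(q).\tag{3}$$

We construct datasets that violate (3). On the axis, $Z$ has spectral density
$$f(u)=\int(\pi/t)^{1/2}e^{-u^2/4t}\,d\nu(t)\le\int\big[(\pi/t)^{D/2}e^{-u^2/4t}\big]^{1/D}d\nu(t)\le S(|u|)^{1/D},$$
by Jensen's inequality. Since Assumption K fails, Krein's theorem applies to $f$.

Fix an integer $m\ge1$, and let
$$h=\delta/m,\qquad X_n=\{jhe_1:1\le j\le n\},\qquad q=(n+m)he_1.$$
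Let $M_n$ be the least squared norm of a function in $H$ that equals 1 on $X_n$. Imposing the value 1 at $q$ as well raises this minimum by $(1-\mu(q))^2/\sigma^2(q)$. Hence
$$(1-\mu(q))^2\le(M_{n+m}-M_n)\,\sigma^2(q).\tag{4}$$

By duality, $M_n=\max_v(\sum v_j)^2/\operatorname{Var}\sum v_jZ(jhe_1)$. The sequence $Z(jhe_1)$ has spectral density at least $h^{-1}f(t/h)$ on $[-\pi,\pi]$. Parseval's identity and Cauchy–Schwarz therefore give
$$M_n\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{j=1}^ne^{ijt}\Big|^2\frac{h}{f(t/h)}\,dt.$$
The last factor is bounded, and is at most $h/f(1)$ for $|t|\le h$. The Fejér kernel concentrates at 0, so $\limsup M_n/n\le h/f(1)$. It follows that $M_{n+m}-M_n\le2\delta/f(1)$ for infinitely many $n$.

For these $n$, (3) and (4) give $\sigma(q)\ge c$, with $c$ independent of $m$. Let $n\to\infty$. By stationarity, the error of predicting $Z(\delta e_1)$ from $\{Z(-jhe_1):j\ge0\}$ is at least $c$. Along $m=2,4,8,\dots$, this error decreases to the error of prediction from the whole half-line. That error is zero by Krein's theorem, a contradiction.

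**Case 2.** By Case 1 we may assume Assumption K. Lemma 2(b) in the appendix then gives nonzero functions in $H$ with arbitrarily small support.

Suppose all the data lie at distance at least $r+\delta$ from the origin. Put $x=0$ and $x'=re_1$. Choose $\rho\in H$, independently of the data, with $\rho(x)\ne0$ and $\rho=0$ on $X\cup\{x'\}$. The variance of $Z(x)$ given $Z$ on $X\cup\{x'\}$ is then at least $\rho(x)^2/\|\rho\|_H^2$. The same holds with $x$ and $x'$ exchanged.

Consequently $\sigma(x)$, $\sigma(x')$ and $1-\lambda(x,x')\lambda(x',x)$ are bounded below. Apply Lemma 1 in both directions and eliminate $\mu(x')$ to obtain
$$|\mu(0)|\le C.\tag{5}$$

Now label the sphere of radius $R$ with $+1$, and the concentric sphere of radius $R'=R+\delta$ with $-1$. Some function in $H$ has these values: extend the labels to the $\delta/2$-neighbourhoods of the spheres, and convolve with a density from Lemma 2(b).

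Take increasing finite subsets with dense union in the spheres. Their interpolants converge in $H$ to the least-norm interpolant $\mu_R$ on the spheres, so $\mu_R$ satisfies (5). By uniqueness, $\mu_R$ is radial. Averaging over rotations then shows that it lies in the span of the two spherical means of $k(\cdot-x)$.

Let $U(s)$ be the average of $Z$ over the sphere of radius $s$. Put $\bar U=\frac12(U(R)+U(R'))$ and $\Delta=U(R)-U(R')$. We have shown that
$$\mu_R(0)=\mathbb E[Z(0)\mid\bar U=0,\ \Delta=2]=\frac{2\operatorname{Cov}(Z(0),\Delta\mid\bar U)}{\operatorname{Var}(\Delta\mid\bar U)}.\tag{6}$$

Let $\Theta$ be the distance between two independent uniform points of the unit sphere, so that $\Pr(\Theta\le t)\le Ct^{D-1}$. Write $k(s)=\kappa(s^2)$. Then
$$\operatorname{Cov}(U(s),U(t))=\mathbb E\,\kappa\big((s-t)^2+st\,\Theta^2\big),\qquad\operatorname{Cov}(Z(0),U(s))=k(s).$$

The monotone density theorem for $\kappa$ gives $sk'(s)/k(s)\to-a$. Also $s|k'(s)|\le Ck(s)$ for all $s>0$. Potter's bounds give $k(s\Theta)/k(s)\le C\Theta^{-a-1/2}$ for $s\ge1$, and this bound is integrable because $a\le D-2$. By dominated convergence, $V(s)=\operatorname{Var}U(s)=\mathbb E\,k(s\Theta)$ satisfies
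$$V(s)\sim c_0k(s),\qquad V'(s)\sim-ac_0k(s)/s,\qquad c_0=\mathbb E\,\Theta^{-a}.$$

For the denominator of (6), write
$$\operatorname{Var}\Delta=\big[V(R)+V(R')-2V(\sqrt{RR'})\big]+2\,\mathbb E\big[\kappa(RR'\Theta^2)-\kappa(\delta^2+RR'\Theta^2)\big].$$
The first bracket is $o(k(R)/R)$ by the mean value theorem, since $\sqrt{RR'}=R+\delta/2+o(1)$. For the second,
$$\kappa(v)-\kappa(\delta^2+v)\le\min(1,\delta^2|\kappa'(v)|)\le C(1+\sqrt v)^{-a-3/2}.$$
Its expectation is therefore $O(R^{-a-5/4}+R^{1-D})$, which is $o(k(R)/R)$ by hypothesis. Thus $0<\operatorname{Var}(\Delta\mid\bar U)\le\operatorname{Var}\Delta=o(k(R)/R)$.

For the numerator, we have $\operatorname{Cov}(Z(0),\bar U)\sim k(R)$ and $\operatorname{Var}\bar U\sim c_0k(R)$. Moreover,
$$\operatorname{Cov}(Z(0),\Delta)\sim\frac{a\delta k(R)}R,\qquad\operatorname{Cov}(\bar U,\Delta)=\frac{V(R)-V(R')}2\sim\frac{a\delta c_0k(R)}{2R}.$$
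Hence $\operatorname{Cov}(Z(0),\Delta\mid\bar U)\sim a\delta k(R)/(2R)$. By (6), $\mu_R(0)\to\infty$, contradicting (5). ∎

### 2.5 Remarks on Theorem 2

- Theorem 2 does not contradict the conditional bound of [12]. It shows that, for the Gaussian kernel, no class separation can replace $\epsilon$-proximity.
- Modelling observation noise of fixed variance does not help if repeated inputs are allowed. Repeating every point many times recovers the noise-free posterior in the limit.

## 3 Results for Standard Kernels

| Kernel | Assumption K | Outcome |
|---|---|---|
| Gaussian | fails | $\Psi\equiv1$ |
| Rational quadratic | fails | $\Psi\equiv1$ |
| Matérn, any smoothness | holds | bound (2) |
| $k(s)=e^{-s^\alpha}$, $0<\alpha<2$ | holds | bound (2) |
| $S(u)\propto e^{-u^\alpha}$, $0<\alpha<1$ | holds | bound (2) |
| $k(s)=(1+s^\alpha)^{-a/\alpha}$, $0<\alpha<2$, $a>D-2$ | holds | bound (2) |
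| The same, with $a<D-2$ | holds | $\Psi\equiv1$ |

In the first two rows, $S$ decays at least exponentially. For Matérn kernels it decays polynomially. The fifth row consists of the Gevrey kernels of [9], which are multiples of stable densities and hence integrable. The last two rows are the Cauchy class [6].

In the fourth row and the Cauchy class, $1-k(s)\sim cs^\alpha$ at 0. This gives $\nu((t,\infty))\sim c't^{-\alpha/2}$ [2, Corollary 8.1.7]. Restricting the integral for $S$ to $u^2<t\le2u^2$ yields $S(u)\ge cu^{-D-\alpha}$ for large $u$.

## 4 Discussion

### 4.1 The Interpretation of the Theorems

The two obstructions act at opposite scales. If Assumption K fails, dense data determine the process far away, so the classifier can be confident at a point while ignoring a training point beside it. If the tail is too heavy, the classifier extrapolates the slope between the two classes over long distances. The predictive mean then becomes so large that a single training point cannot control its own neighbourhood.

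### 4.2 The Choice of Kernel Functions

Rescaling the inputs preserves both assumptions, and rescaling the amplitude only multiplies $\sigma$ by a constant. Tuning these two parameters therefore cannot turn a kernel with no bound into one with a bound.

Infinite differentiability is harmless, as the Gevrey kernels show. The input dimension does matter. For example, $k(s)=1/(1+s)^2$ admits a bound in $\mathbb R^3$ and none in $\mathbb R^5$.

### 4.3 Open Problems

- Decide the endpoint $k(s)\sim cs^{2-D}$ under Assumption K. The proof of Theorem 1 needs the strict inequality in (9).
- Determine how the best constant in (2) depends on $D$ and $\delta$.

### 4.4 Limitations

- The constant $C$ is not computed, so (2) is not a numerical certificate for image data.
- Theorem 2 uses arbitrarily large, specially arranged datasets. It says nothing about typical data, and no experiments were run.
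- Dimension one and non-radial kernels are not treated. Non-integrable kernels without a tail exponent are covered only when Assumption K fails.

### 4.5 Conclusion

Among the kernels of Corollary 1, the closest pair either gives an essentially optimal bound or gives none. Krein's condition and the Newtonian exponent determine which.

## Appendix A. Proof of Theorem 1

The proof is a weighted energy estimate in the tradition of Caccioppoli and Agmon; compare [7]. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. For $R\ge1$, set
$$P(x)=\prod_{j=1}^D(1+x_j^2/R^2)^D,\qquad\theta=1/P,\qquad\varphi=\theta^2,$$
where $x_j$ now denotes a coordinate. Until $R$ is fixed, constants are independent of $R$.

### A.1 High frequencies

**Lemma 2.** *Suppose Assumption K holds, and let $\varepsilon>0$.*

*(a) For every multi-index $\alpha$, $|\partial^\alpha S|\le C_\alpha S$ on $|\omega|\ge\varepsilon$.*

*(b) There is a continuous probability density $\rho$, supported in $|x|\le\varepsilon$, with $|\partial^\alpha\hat\rho|\le C_\alpha\min(1,S)$ for every $\alpha$. In particular, $\rho\in H$ and $\rho*L^2\subset H$.*

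*Proof.* The function $\Omega(u)=\log(S(1)/S(u))$ is nonnegative and increasing for $u\ge1$. Hence $\Omega(u)/u\le\int_u^\infty\Omega(t)t^{-2}dt\le C$.

(a) The function $F$ is the Laplace transform of a positive measure, so $\log F$ is convex. For $v\ge2$,
$$-(\log F)'(v)\le\frac{\log F(v/2)-\log F(v)}{v/2}\le\frac{2\Omega(\sqrt v)}v\le\frac C{\sqrt v}.$$
For large $|\omega|$ and complex $\zeta$ with $|\zeta|\le1$, it follows that
$$|S(\omega+\zeta)|\le F(|\omega|^2-3|\omega|)\le CS(\omega).$$
Cauchy's estimates give (a) for large $|\omega|$, and compactness gives the rest.

(b) This is the classical construction of Ingham [8]. Define $u_j$ by $\Omega(u_j)=j$ for $j\ge1$. Then $\sum1/u_j=\int_1^\infty\lfloor\Omega(u)\rfloor u^{-2}du<\infty$. Put $t_j=e\sqrt D/u_j$, and choose $j_0$ with $\sqrt D\sum_{j\ge j_0}t_j\le\varepsilon$.

Let $\rho$ be the law of $\sum_{j\ge j_0}t_jY_j$, where the $Y_j$ are independent and uniform on $[-1,1]^D$. Then
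$$\hat\rho(z)=\prod_{l=1}^D\prod_{j\ge j_0}\frac{\sin(t_jz_l)}{t_jz_l}.$$
At $z=\omega+\zeta$ with $|\zeta|\le1$, each factor has modulus at most $e^{t_j}\min(1,1/(t_j|z_l|))$. Some $l$ has $\sqrt D|z_l|\ge|\omega|-1$. For that $l$, every $j$ with $u_j\le|\omega|-1$ gains a factor $1/e$.

Thus $|\hat\rho(z)|\le C$ always, and $|\hat\rho(z)|\le Ce^{-\Omega(|\omega|-1)}\le CS(\omega)$ for large $|\omega|$, by (a). Cauchy's estimates complete the proof. ∎

### A.2 Low frequencies

Put $\Lambda=S(1)$, so that $S>\Lambda$ in the open unit ball.

**Lemma 3.** *Suppose Assumption T holds. There are $\gamma<2$ and a finite real even measure $A$, with $\hat A=1/(S-\Lambda)$ near 0, that have the following property. Let $w$ be real, continuous and vanishing at infinity, and suppose that*
$$W(z)=\int\varphi(x-z)\,w(x)^2\,dx$$
*is largest at $z=0$. Then some $m\in\mathbb R$ satisfies*
$$\int\varphi\,(w-m)^2\le CR^\gamma\int\varphi\,w\,(A*w).\tag{7}$$

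*Proof.* Fix a real radial Schwartz function $\beta$ with $\hat\beta=1$ near 0, and put $\beta_\ell=\ell^{-D}\beta(\cdot/\ell)$.

*Integrable kernels.* We follow the proof of Wiener's lemma. Put $A_0=1/(S(0)-\Lambda)$. The function $f=A_0(k*\beta_\ell-S(0)\beta_\ell)$ tends to 0 in $L^1$ as $\ell\to\infty$. Choose $\ell$ with $\|f\|_1\le1/3$.

Then $q=\sum_{n\ge1}(-f)^{*n}$ has $\|q\|_1\le1/2$. Since $1+\hat f=A_0(S-\Lambda)$ near 0, the measure $A=A_0(\delta_0+q)$ has the required transform. Minkowski's inequality and the maximality of $W(0)$ give $\|\theta(q*w)\|_2\le\frac12W(0)^{1/2}$. Hence $\int\varphi w(A*w)\ge A_0W(0)/2$, which is (7) with $m=0$ and $\gamma=0$.

*Non-integrable kernels.* Now $\gamma_0=D-a\in[0,2)$ and $F(0+)=\infty$. We construct $A$ as the negative generator of a random walk, in three steps.

**Step 1: the sign of the long jumps.** By Karamata's Tauberian theorem, $G(v)=\nu((0,v])$ varies regularly at 0 with index $a/2$. For $j\ge1$, substitute $t=v\tau$, integrate by parts and use Potter's bounds to get
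$$(-1)^jF^{(j)}(v)=c_j\int t^{-D/2-j}e^{-v/4t}\,d\nu(t)\sim c_j'\,v^{-D/2-j}G(v)\qquad(v\to0).$$
By Karamata's theorem, $F$ varies regularly with index $-\gamma_0/2$, and $v|F'(v)|\le CF(v)$ near 0. Therefore
$$Q=\Big(\frac1{F-\Lambda}\Big)'=\frac{-F'}{(F-\Lambda)^2}$$
is positive, varies regularly at 0 with index $\gamma_0/2-1$, and satisfies $|Q^{(j)}(v)|\le C_jv^{-j}Q(v)$ near 0.

Let $\chi$ be a smooth radial cutoff, supported in the open unit ball and equal to 1 near 0. Define the continuous radial function $J$ by $\hat J=-\chi/(S-\Lambda)$. Up to a smooth compactly supported term, the transform of $ix_1J$ is $2\chi(\omega)\omega_1Q(|\omega|^2)$. Substituting $\omega=\xi/s$ gives, as $s\to\infty$,
$$\frac{i\,s^{D+2}J(se_1)}{2Q(s^{-2})}=\frac1{(2\pi)^D}\int\chi(\xi/s)\,\xi_1\frac{Q(|\xi|^2/s^2)}{Q(s^{-2})}\,e^{i\xi_1}\,d\xi+o(1).$$

By Potter's bounds, the derivatives of order $n$ of the amplitude are at most $C_n|\xi|^{\gamma_0-1-n}\max(|\xi|^{1/2},|\xi|^{-1/2})$. The amplitude converges to $\xi_1|\xi|^{\gamma_0-2}$, with all derivatives, locally uniformly off 0. Split it by a fixed cutoff at $|\xi|\approx1$. Dominated convergence applies to the inner part because $D\ge2$, and to the outer part after $D+2$ integrations by parts in $\xi_1$.

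The limit is thus the inverse transform of $\xi_1|\xi|^{\gamma_0-2}$ at $e_1$. This is a positive multiple of $i$. Indeed, $|\xi|^{\gamma_0-2}=c\int_0^\infty t^{-\gamma_0/2}e^{-t|\xi|^2}dt$, and the inverse transform of $\xi_1e^{-t|\xi|^2}$ is $ix_1/(2t)$ times the heat kernel. Hence
$$J(x)\sim c\,|x|^{-D-2}Q(|x|^{-2})\qquad(|x|\to\infty).$$
Since $Q$ is integrable at 0, we have $J\in L^1$ and $\int J=\hat J(0)=0$. Fix $\gamma\in(\gamma_0,2)$. Then $J(x)\ge|x|^{-D-\gamma}$ for large $|x|$.

**Step 2: correcting the short jumps.** Choose a continuous, even, compactly supported $h\ge0$ with $J+h\ge\langle x\rangle^{-D-\gamma}$. Put
$$J_1=J+h-\big(h*\beta_\ell-\hat h(0)\beta_\ell\big).$$
Because $h$ is even, Taylor's formula bounds the modulus of the bracket by
$$C\ell^{-D-2}\langle x/\ell\rangle^{-D-\gamma}\le C\ell^{\gamma-2}\langle x\rangle^{-D-\gamma}.$$
For large $\ell$ we therefore have $J_1\ge\frac12\langle x\rangle^{-D-\gamma}$. Near 0, $\hat J_1=\hat J+\hat h(0)$. So $A=(\int J_1)\delta_0-J_1$ has the required transform.

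**Step 3: the inequality.** We have $2w(A*w)=A*(w^2)+\Gamma$, where
$$\Gamma(x)=\int J_1(x-x')\,(w(x)-w(x'))^2\,dx'.$$
By maximality, $\int\varphi\,(A*(w^2))=\int J_1(z)(W(0)-W(z))\,dz\ge0$. Hence $\int\varphi\Gamma\le2\int\varphi w(A*w)$.

Let $m$ be the $\varphi$-weighted mean of $w$. Then
$$\int\varphi(w-m)^2=\frac1{2\int\varphi}\iint\varphi(x)\varphi(x')(w(x)-w(x'))^2\,dx\,dx'.$$
One of $x,x'$ has norm at least $|x-x'|/2$, and $\int\varphi=cR^D$. Thus
$$\frac{\min(\varphi(x),\varphi(x'))}{\int\varphi}\le CR^{-D}\Big\langle\frac{x-x'}R\Big\rangle^{-D-\gamma}\le CR^\gamma J_1(x-x').$$
Bounding the larger weight by $\varphi(x)+\varphi(x')$ gives $\int\varphi(w-m)^2\le CR^\gamma\int\varphi\Gamma$. This proves (7). ∎

### A.3 Splitting the kernel

Assume now both K and T. Choose a radial Schwartz function $b$ such that $0\le\hat b\le1$ and $\hat b=1$ near 0. Take $\hat b$ supported in a ball of radius less than 1 on which $\hat A=1/(S-\Lambda)$. Define $k_1$ by
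$$\hat k_1=S_1=(1-\hat b^2)S+\Lambda\hat b^2.$$
Then $0<S_1\le S$, and Lemma 2(a) gives $|\partial^\alpha S_1|\le C_\alpha S_1$ everywhere. Consequently $k_1$ decays faster than any power, and $S_1(\omega+\xi)\le e^{L|\xi|}S_1(\omega)$ for some $L$.

For a function $f$ and a finitely supported real measure $\eta$, put
$$\|f\|^2=(2\pi)^{-D}\int|\hat f|^2/S_1,\qquad\|\eta\|_*^2=\int(k_1*\eta)\,d\eta.$$
Then $\|k_1*\eta\|=\|\eta\|_*$ and $|\int f\,d\eta|\le\|f\|\,\|\eta\|_*$.

Let $\mathcal A$ be the Banach algebra of functions $f(x)=\int e^{i\xi\cdot x}\,d\pi(\xi)$ with norm $\|f\|_{\mathcal A}=\int e^{L|\xi|}\,d|\pi|<\infty$. Directly from the definitions,
$$\|fg\|\le\|f\|_{\mathcal A}\|g\|,\qquad\|g*f\|_{\mathcal A}\le\|g\|_1\|f\|_{\mathcal A},\qquad\sup|f|\le\|f\|_{\mathcal A}.$$
Finally, take $\rho$ from Lemma 2(b) with $\varepsilon=\delta/3$.

**Lemma 4.** *Let $R\ge2L+1$. Let $\eta$ be a finitely supported real measure, $u$ a bounded function, and $\psi\in\{b,\rho\}$. Then:*

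*(a) $\|\theta(k_1*\eta)-k_1*(\theta\eta)\|\le CR^{-1}\|\theta\eta\|_*$.*

*(b) $\|\theta(\psi*u)-\psi*(\theta u)\|\le CR^{-1}\|\theta u\|_2$, and $\|\theta(\psi*u)\|\le C\|\theta u\|_2$.*

*(c) $\|P\,(b*(\varphi u))-b*(\theta u)\|\le CR^{-1}\|\theta u\|_2$.*

*(d) The function $\tau=(b*\varphi)/\varphi$ satisfies $\|\tau-1\|_{\mathcal A}\le CR^{-1}$.*

*Proof.* The functions $1/(R\pm ix_j)=\int_0^\infty e^{-Rt}e^{\mp itx_j}dt$ have $\mathcal A$-norm $1/(R-L)$. For $p=P$ or $p=P^2$, the quotient $\partial^\alpha p/p$ is a homogeneous polynomial of degree $|\alpha|$ in these functions, with coefficients independent of $R$. Hence $\|\partial^\alpha p/p\|_{\mathcal A}\le C/R$ for $\alpha\ne0$.

The bounds $|\partial^\alpha S_1|\le CS_1$ and $|\partial^\alpha\hat\psi|^2\le CS_1$ give
$$\|(x^\alpha k_1)*\eta\|\le C\|\eta\|_*,\qquad\|(x^\alpha\psi)*f\|\le C\|f\|_2.$$
Taylor's formula for the polynomial $p$ gives the finite expansions
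$$\psi*(pf)=\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha p\cdot\big((x^\alpha\psi)*f\big),\qquad p\,(\psi*f)=\sum_\alpha\frac1{\alpha!}\,(x^\alpha\psi)*(f\,\partial^\alpha p),$$
and likewise with $k_1$ in place of $\psi$.

For (a) and (b), use the first expansion with $p=P$ and $f=\theta\eta$ or $f=\theta u$, and multiply by $\theta$. For (c), use the second with $p=P$ and $f=\varphi u$. For (d), use the second with $p=P^2$ and $f=\varphi$. In each case the term $\alpha=0$ is the subtracted one, and every other term carries a factor $\partial^\alpha p/p$. ∎

### A.4 Proof of the theorem

Write $\mu=k*\eta$, where $\eta$ is a real measure on $X$. Define $w$ by $\hat w=\hat b\,(S-\Lambda)\,\hat\eta$. This transform is integrable, so $w$ is continuous and vanishes at infinity. It is real, and
$$\mu=k_1*\eta+b*w,\qquad A*w=b*\eta.$$
Let $\bar y$ equal $y_i$ on the open ball of radius $\delta/2$ about each data point $x_i$, and 0 elsewhere. The margin makes this consistent. The function $g=\rho*\bar y$ agrees with $\mu$ on $X$.

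**Step 1: the energy at the maximum.** The function $W$ of Lemma 3 is continuous and vanishes at infinity. Translate the dataset so that $W$ is largest at 0. Take $m$ from Lemma 3 and put
$$u=w-m,\qquad E=\int\varphi\,w\,(A*w),\qquad I=\|\theta\eta\|_*,\qquad n=\|\theta\bar y\|_2>0.$$
Then $\|\theta u\|_2^2\le CR^\gamma E$, and in particular $E\ge0$. Since $b$ is even, $E=\int b*(\varphi w)\,d\eta$.

On $X$ we have $k_1*\eta+b*w=g$. Integrate this against $(b*\varphi)\,d\eta=\tau\theta\,d(\theta\eta)$, and add $E$ to both sides:
$$\int\tau\theta(k_1*\eta)\,d(\theta\eta)+E=\int\tau\theta g\,d(\theta\eta)+\int\big[b*(\varphi w)-(b*\varphi)(b*w)\big]\,d\eta.\tag{8}$$
The bracket vanishes for constant $w$, so we may replace $w$ by $u$ in it. The last integral then equals
$$\int\big[P\,(b*(\varphi u))-\tau\theta(b*u)\big]\,d(\theta\eta).$$

By Lemma 4(b)–(d), both terms in this bracket are within $CR^{-1}\|\theta u\|_2$ of $b*(\theta u)$ in the norm $\|\cdot\|$. By Lemma 4(a) and (d), the first integral in (8) is at least $(1-C/R)I^2$. By Lemma 4(b) and (d), $\|\tau\theta g\|\le Cn$. Therefore
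$$(1-C/R)\,I^2+E\le CnI+CR^{\gamma/2-1}\sqrt E\,I.\tag{9}$$

Since $\gamma<2$, we can fix $R$, independently of the dataset, so large that $C/R\le1/2$ and the last term can be absorbed. From now on constants may depend on this $R$. We obtain
$$I+\sqrt E+\|\theta u\|_2\le Cn.$$

**Step 2: the constant $m$.** The function
$$f=\theta\,(g-k_1*\eta-b*u)$$
equals $m\theta$ on $X$. By Lemma 4 and Step 1, $\|f\|\le Cn$.

Let $X'$ be a maximal 1-separated subset of $X$. The balls of radius $1+\delta$ about its points cover the support of $\bar y$, and $\theta$ varies by a bounded factor on each ball. Hence $n^2\le C\sum_{X'}\theta^2$.

The Gram matrix of $k_1$ on $X'$ has uniformly bounded absolute row sums, by the decay of $k_1$. Hence $\sum_{X'}f^2\le C\|f\|^2$. Combining these estimates,
$$m^2n^2\le C\sum_{X'}f^2\le Cn^2.$$
Thus $|m|\le C$, however small $n$ may be. Since $n\le\|\theta\|_2$, we conclude that
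$$\sup_zW(z)=W(0)=\|\theta(u+m)\|_2^2\le C.$$

**Step 3: all locations.** Put $\theta_z=\theta(\cdot-z)$. Lemma 4 holds for these translates with the same constants. Step 2 and Lemma 4(b) give $\|\theta_zg\|+\|\theta_z(b*w)\|\le C$ for every $z$.

Integrate the identity $k_1*\eta=g-b*w$ on $X$ against $\theta_z^2\,d\eta$. By Lemma 4(a), this gives $\frac12\|\theta_z\eta\|_*^2\le C\|\theta_z\eta\|_*$. Another use of Lemma 4(a) yields
$$\|\theta_z\mu\|\le C\qquad\text{for all }z.$$
As $\theta_z(z)=1$, it follows that $|\mu(z)|\le C$. Since $S_1\le S$, we also have
$$|\theta_z(x)\mu(x)-\mu(z)|\le C\big(2k_1(0)-2k_1(x-z)\big)^{1/2}\le C\,d(|x-z|).$$
Finally, $|1-\theta_z(x)|\le C\min(1,|x-z|^2)\le C\,d(|x-z|)$. This proves (1).

**Step 4: the probability.** Let $|x_*-x_i|\le r$. By (1), $y_i\mu(x_*)\ge1-Cd(r)\ge0$. Predicting $Z(x_*)$ by $Z(x_i)$ shows that $\sigma(x_*)\le d(r)$. These two facts give the upper bound in (2).

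For a dataset with one point, the success probability at distance $r$ is $\Phi\big(-k(r)/\sqrt{1-k(r)^2}\big)$. This is at least $\Phi(-1/d(r))$, because $2k^2\le1+k$ for $0\le k\le1$. The lower bound follows. ∎
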